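# State Evolution for Plug-in VAMP without a Continuity Assumption on the Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector approximate message passing (VAMP) recovers a vector in $\mathbb R^N$ from linear measurements by alternating a least-squares step with a plug-in denoiser. For right-rotationally invariant matrices, Fletcher, Rangan, Sarkar and Schniter derived a state evolution for its error when the denoiser, possibly non-separable, has a Lipschitz constant independent of $N$. Many practical denoisers are not even continuous. We prove the same state evolution for non-affine denoisers that read their input to $o(N)$ bits per entry, or have Lipschitz constant $e^{o(N)}$, provided that two scalar statistics concentrate under Gaussian noise. The denoiser is not smoothed, and no noise is added to the iterates. The theorem also gives rates, as fast as $\sqrt{\log N/N}$ for discontinuous denoisers. Counterexamples show that $e^{o(N)}$ cannot be raised to $e^{aN}$ for any $a>0$, and that the other two conditions cannot be dropped.

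## 1 Introduction

Consider recovering $x^0\in\mathbb R^N$ from
$$y=Ax^0+w,\tag{1}$$
where $A$ is known and $w$ is Gaussian noise. Approximate message passing (AMP) [2] reduces this task to a sequence of denoising problems. For Gaussian $A$, the noise levels in these problems follow a scalar recursion called state evolution (SE) [3, 4]. VAMP has the same property for right-rotationally invariant $A$ [5, 6]. Non-separable denoisers were treated in [7] for AMP, and by Fletcher, Rangan, Sarkar and Schniter [1] for VAMP. Both papers require a Lipschitz constant independent of $N$.

Later work sharpened this theory for regular denoisers. Cademartori and Rush [8] proved finite-sample bounds for separable VAMP. Reeves [9] obtained dimension-free couplings for non-separable Lipschitz iterations with Gaussian matrices. Çakmak et al. [10] obtained such bounds for non-separable VAMP with precomputed Onsager coefficients. Universality for non-separable AMP is studied in [11].

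The Lipschitz condition excludes one of the main motivations for plug-in methods: BM3D [12] uses block matching and hard thresholding, which are discontinuous. Metzler et al. [13] observed that the usual SE can fail for hard thresholding and proposed smoothing the denoiser. The rigorous results for discontinuous maps that we know of assume separability. They cover coordinatewise maps with Gaussian matrices [14, 15] and, closest to this paper, VAMP with maps of bounded variation acting on rows of fixed dimension [16].

We extend the main theorem of [1] to denoisers that are neither separable nor continuous. The usual proof writes the denoiser input as signal plus Gaussian noise plus a small remainder, and removes the remainder by continuity. We instead show that the input avoids sets that are very unlikely under Gaussian noise. The obstacle is that, given the past, the input lies on a lower-dimensional sphere, so its law is singular. On a grid of mesh $e^{-o(N)}$, however, this singularity costs only a factor $e^{o(N)}$.

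The proof uses Bolthausen's conditioning method [4], in the Gram–Schmidt form found in [17, 18, 10]. The idea that the fresh randomness in an iterate can compensate for a rough nonlinearity appears, coordinatewise, in [14]. All proofs are in the appendices.

## 2 Review of Vector AMP

Given $r_{10}$, $\gamma_{10}>0$, a postulated noise precision $\gamma_w>0$ and a measurable denoiser $g_1$, VAMP computes
$$
\begin{aligned}
\hat x_{1k}&=g_1(r_{1k},\gamma_{1k}),\\
r_{2k}&=\frac{\hat x_{1k}-\alpha_{1k}r_{1k}}{1-\alpha_{1k}},\qquad \gamma_{2k}=\gamma_{1k}(\alpha_{1k}^{-1}-1),\\
\hat x_{2k}&=(\gamma_wA^{\mathsf T}A+\gamma_{2k}I)^{-1}(\gamma_wA^{\mathsf T}y+\gamma_{2k}r_{2k}),\\
r_{1,k+1}&=\frac{\hat x_{2k}-\alpha_{2k}r_{2k}}{1-\alpha_{2k}},\qquad \gamma_{1,k+1}=\gamma_{2k}(\alpha_{2k}^{-1}-1).
\end{aligned}\tag{2}
$$
Here $\alpha_{2k}=\frac{\gamma_{2k}}N\operatorname{tr}(\gamma_wA^{\mathsf T}A+\gamma_{2k}I)^{-1}$, and we put $\eta_{ik}=\gamma_{ik}/\alpha_{ik}$. The denoiser may change with $k$. We consider three standard rules for $\alpha_{1k}$.

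- **(E)** The exact divergence $N^{-1}\operatorname{div}g_1(r_{1k},\gamma_{1k})$, as in the theorem of [1]. This rule presupposes differentiability at the iterates.
- **(M)** The Monte Carlo divergence [19, 13],
$$\frac1{Nh_N}\,\omega^{\mathsf T}\big[g_1(r_{1k}+h_N\omega,\gamma_{1k})-g_1(r_{1k},\gamma_{1k})\big],$$
with a fresh $\omega\sim\mathcal N(0,I)$. This is the usual rule for black-box denoisers.
- **(P)** The precomputed SE value $\bar\alpha_{1k}$ of Section 4.

If a rule returns a value outside $(0,1)$, we replace it by $1/2$.

## 3 Extending the Analysis to Discontinuous Denoisers

All quantities may depend on $N$. We treat $x^0$ as deterministic; a random signal is handled by conditioning. Write $\langle u,v\rangle=u^{\mathsf T}v/N$ and $\|u\|_N^2=\langle u,u\rangle$. Let $f(z,\gamma)=g_1(x^0+z,\gamma)-x^0$. For $z\sim\mathcal N(0,\tau I)$, the error and sensitivity functions are
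$$\mathcal E_1(\gamma,\tau)=\mathbb E\|f(z,\gamma)\|_N^2,\qquad \mathcal A_1(\gamma,\tau)=\tau^{-1}\mathbb E\langle z,f(z,\gamma)\rangle .$$

Fix $\ell_N$ with $\log N\le\ell_N=o(N)$, and put $\delta=e^{-\ell_N}$. A *cell* is a half-open cube of the grid $\delta\mathbb Z^N$, or of $\delta\mathbb Z^{N+1}$ for pairs $(r,\gamma)$.

To treat limits and rates together, we fix one of two meanings for a *small* nonnegative deterministic sequence:

- on the *scale $o(1)$*, every sequence tending to zero is small;
- on the *scale $O(\rho_N)$*, where $\sqrt{\ell_N/N}\le\rho_N\to0$, the small sequences are those that are $O(\rho_N)$.

"Eventually" means almost surely for all large $N$. We write $X\approx Y$ if $|X-Y|$, or $\|X-Y\|_N$ for vectors, is eventually bounded by a small sequence.

The next definitions refer to a given pair $(\bar\gamma,\tau)$. Let $z,z'$ be independent $\mathcal N(0,\tau I)$ vectors, and put $f^\circ(z,\gamma)=f(z,\gamma)-\mathcal A_1(\bar\gamma,\tau)z$.

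**Definition 1.** A cell is *regular* if its image under $g_1$ has Euclidean diameter at most $\sqrt{\ell_N}$. The denoiser has *subexponential resolution* if there is $c>0$ such that, for large $N$ and $|\gamma-\bar\gamma|\le c$, the cell of $(x^0+z,\gamma)$ is regular with probability at least $1-e^{-cN}$.

**Definition 2.** The denoiser is *concentrated under Gaussian noise* if for every small $\epsilon$ there is a small $\epsilon'$ such that, for large $N$ and $|\gamma-\bar\gamma|\le\epsilon_N$,
$$\mathbb P\Big(\big|\|f(z,\gamma)\|_N^2-\mathcal E_1(\bar\gamma,\tau)\big|+\big|\langle z,f(z,\gamma)\rangle-\tau\mathcal A_1(\bar\gamma,\tau)\big|>\epsilon'_N\Big)\le e^{-N\epsilon_N^2}.$$

**Definition 3.** The denoiser is *non-affine* if there is $\kappa>0$ such that, for large $N$ and $|\gamma-\bar\gamma|\le\kappa$,
$$\mathbb P\big(\|f^\circ(z,\gamma)-f^\circ(z',\gamma)\|_N\le\kappa\big)\le e^{-\kappa N}.$$

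**Assumption 1.** The denoiser satisfies Definitions 1–3.

Definition 1 holds, with a suitable $\ell_N$, for every denoiser that truncates its inputs to $o(N)$ binary places. Such a denoiser may have unrelated outputs on neighboring cells. It also holds for every denoiser with Lipschitz constant $e^{o(N)}$ in $(r,\gamma)$.

On the scale $o(1)$, Definition 2 follows from ordinary exponential concentration: for each $\eta>0$ there is $c>0$ such that a deviation above $\eta$ has probability at most $e^{-cN}$, for large $N$ and $|\gamma-\bar\gamma|\le c$. Unlike [1], we assume nothing about derivatives or the existence of limits.

Definition 3 excludes denoisers close to a scalar multiple of the identity plus a constant. It allows other linear filters. A similar condition is used in the separable theory [20].

The following examples are verified in Appendix A. In both classes, Definition 3 holds once $\mathbb E\|f^\circ(z,\gamma)-f^\circ(z',\gamma)\|_N^2$ is bounded away from zero for $\gamma$ near $\bar\gamma$.

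**Uniformly Lipschitz denoisers.** The denoisers of [1] satisfy Definitions 1 and 2 with $\ell_N=\log N$, on every scale.

**Local denoisers.** Suppose output $n$ depends on a window of boundedly many inputs containing $n$, and each input lies in boundedly many windows. Suppose also that $|f_n(z,\gamma)|\le C(1+\max_m|z_m|)$, with the maximum over the window. The maps are otherwise arbitrary and may vary with $n$ and $N$.

Definition 2 then holds whenever small changes of $\gamma$ cause small changes of the *means* $\mathcal E_1,\mathcal A_1$. This is automatic if the tuning parameters are set in advance. For inputs with $O(\log N)$ binary places, the scale $O(\sqrt{\log N/N})$ is available. An example is BM3D on a bounded image, with a fixed search window, digital input and clipped output. Hard thresholding is also covered in exact arithmetic.

Another example is $g_{1n}(r)=r_n/2+\cos(Nr_n)$ with a bounded signal. Adding $\pi/N$ to each input typically changes the output by order $\sqrt N$, so even a vanishing remainder cannot be removed by continuity.

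## 4 Large System Limit Analysis

### 4.1 System Model

After zero padding, let $A=U\operatorname{diag}(s)V^{\mathsf T}$ be $N\times N$. The orthogonal matrix $U$ and the vector $s\ge0$ are deterministic, and $V$ is Haar distributed. We assume that the empirical variance of the numbers $1/(1+s_n^2)$ is bounded away from zero. No upper bound on $s$ is needed.

Let $w\sim\mathcal N(0,I/\gamma_{w0})$ with $0<\gamma_{w0}\le\infty$, and let $r_{10}-x^0\sim\mathcal N(0,\tau_{10}I)$. These two vectors and $V$ are independent. The positive parameters $\gamma_w,\gamma_{w0},\gamma_{10},\tau_{10}$ are fixed. Define
$$D(\gamma)=\operatorname{diag}\Big(\frac{\gamma}{\gamma_ws_n^2+\gamma}\Big),\qquad H(\gamma)=\operatorname{diag}\Big(\frac{\gamma_ws_n}{\gamma_ws_n^2+\gamma}\Big),$$
$$\mathcal A_2(\gamma,\tau)=\frac{\operatorname{tr}D(\gamma)}N,\qquad \mathcal E_2(\gamma,\tau)=\frac{\tau\operatorname{tr}D(\gamma)^2+\gamma_{w0}^{-1}\operatorname{tr}H(\gamma)^2}N .$$

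### 4.2 State Evolution of VAMP

Starting from $\bar\gamma_{10}=\gamma_{10}$ and $\tau_{10}$, set $\bar\alpha_{ik}=\mathcal A_i(\bar\gamma_{ik},\tau_{ik})$, $\bar\eta_{ik}=\bar\gamma_{ik}/\bar\alpha_{ik}$, and
$$
\begin{aligned}
\bar\gamma_{2k}&=\bar\eta_{1k}-\bar\gamma_{1k},&\tau_{2k}&=\frac{\mathcal E_1(\bar\gamma_{1k},\tau_{1k})-\bar\alpha_{1k}^2\tau_{1k}}{(1-\bar\alpha_{1k})^2},\\
\bar\gamma_{1,k+1}&=\bar\eta_{2k}-\bar\gamma_{2k},&\tau_{1,k+1}&=\frac{\mathcal E_2(\bar\gamma_{2k},\tau_{2k})-\bar\alpha_{2k}^2\tau_{2k}}{(1-\bar\alpha_{2k})^2}.
\end{aligned}\tag{3}
$$
These are the equations of [1], evaluated at finite $N$. Let $p_k=r_{1k}-x^0$ and $q_k=V^{\mathsf T}(r_{2k}-x^0)$.

**Theorem 1.** *Fix $K$ and a scale. For each $k\le K$, suppose that Assumption 1 holds at $(\bar\gamma_{1k},\tau_{1k})$, that $\mathcal E_1(\bar\gamma_{1k},\tau_{1k})$ is bounded, and that $\bar\alpha_{1k}$, $1-\bar\alpha_{1k}$ and $\tau_{1k}$ are bounded away from zero. Compute $\alpha_{1k}$ by one of the following:*

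- *rule (P);*
- *rule (M), with $h_N$ and $h_N^{-1}\sqrt{\ell_N/N}$ small;*
- *rule (E), if $g_1$ is $L_N$-Lipschitz in $r$ and $L_N\sqrt{\log N/N}$ is small.*

*Then:*

*(a) For $k\le K$, on an enlarged probability space, there are $\tilde p_k\sim\mathcal N(0,\tau_{1k}I)$ and $\tilde q_k\sim\mathcal N(0,\tau_{2k}I)$ with $p_k\approx\tilde p_k$ and $q_k\approx\tilde q_k$.*

*(b) For $k\le K$ and $i=1,2$,*
$$\|\hat x_{ik}-x^0\|_N^2\approx\mathcal E_i(\bar\gamma_{ik},\tau_{ik}),\qquad(\alpha_{ik},\eta_{ik},\gamma_{ik})\approx(\bar\alpha_{ik},\bar\eta_{ik},\bar\gamma_{ik}).$$

*(c) Let $k\le K+1$, and let $B_N$ be a deterministic union of cells. If $\mathcal N(x^0,\tau_{1k}I)$ gives $B_N$ mass at most $e^{-cN}$ for some $c>0$, then eventually $r_{1k}\notin B_N$.*

*Proof.* See Appendix E.

On the scale $o(1)$, any $h_N$ with $\sqrt{\ell_N/N}\ll h_N\ll1$ is allowed. The theorem therefore covers a fully data-driven algorithm for every denoiser satisfying Assumption 1.

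Parts (a) and (b) contain [1, Theorem 1] outside two degenerate cases. One is a constant spectrum, for which $r_{1k}=A^{-1}y$ for all $k\ge1$. The other is an asymptotically affine denoiser, for which the statement in [1] can fail (Section 5). The mean squared error is written as $1/\bar\eta_{ik}$ in [1]. That is its value for matched estimators, and the general value is $\mathcal E_i$.

For digital local denoisers with rule (P), the errors in (a) and (b) are $O(\sqrt{\log N/N})$. This is within a factor $\sqrt{\log N}$ of the rates known for regular denoisers [9, 10].

Part (c) does not follow from (a). It shows, for instance, that a digital decoder with a positive error exponent on the Gaussian channel of variance $\tau_{1,K+1}$ eventually recovers $x^0$ exactly from $r_{1,K+1}$.

## 5 Counterexamples

Each part of Assumption 1 is needed.

**Proposition 1.** *On the scale $o(1)$, Theorem 1(b) fails in each of the following cases, although all its other hypotheses hold.*

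*(i) For any $a>0$, Definition 1 is replaced by a Lipschitz constant $O(e^{aN})$.*

*(ii) For any $m_N=o(N)$, Definition 2 is replaced by the requirement that deviations of any fixed size have probability at most $e^{-m_N}$ for large $N$.*

*(iii) Definition 3 is omitted. The denoiser can even satisfy all hypotheses of [1, Theorem 1].*

*Proof.* See Appendix F.

The proof in [1] inverts limiting Gram matrices of the iterates. In example (iii) these matrices are singular.

## 6 Conclusions

For non-affine plug-in denoisers, the Lipschitz hypothesis in the SE of VAMP can be replaced by concentration of two statistics and a resolution of $o(N)$ bits per entry. The number of iterations remains fixed, as in [1]. Example (i) uses noiseless measurements, and we do not know whether Definition 1 can be weakened when there is noise.

# Supplementary Material

Constants $c,C,C'$ are positive, independent of $N$, and may change from line to line. A random quantity is *bounded* if it is eventually bounded by a constant. Vectors are measured in $\|\cdot\|_N$ for this purpose.

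## A Details on Example Denoisers

**Uniformly Lipschitz denoisers.** The condition of [1] implies
$$\|g_1(r,\gamma)-g_1(r',\gamma')\|_N\le L(\|r-r'\|_N+|\gamma-\gamma'|)$$
with $L$ fixed. For $\delta=1/N$ and large $N$, every cell is therefore regular.

The functions $\|f\|_N$, $\|f+z\|_N$ and $\|z\|_N$ are $O(N^{-1/2})$-Lipschitz in $z$. By Gaussian concentration, all three are within $C(\epsilon_N+N^{-1/2})$ of their root mean squares, except with probability $e^{-N\epsilon_N^2}$. Changing $\gamma$ by $\epsilon_N$ moves them by at most $L\epsilon_N$. When $\tau$ and $\mathcal E_1$ are bounded, polarization gives Definition 2. Concentration of $\|f^\circ(z,\gamma)-f^\circ(z',\gamma)\|_N$ gives the criterion for Definition 3.

Under the convergence assumption of [1], the same concentration shows that, for almost every signal sequence, $\mathcal E_1$ and $\mathcal A_1$ converge to the limits used there on a countable dense set of arguments. Equicontinuity makes the convergence locally uniform. The law of large numbers does the same for $\mathcal E_2$ and $\mathcal A_2$. Thus (3) converges to the SE of [1].

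**Local denoisers.** Each window meets boundedly many others. Greedy coloring splits the indices into boundedly many groups, each consisting of disjoint windows. Within a group, the summands of $\|f\|_N^2$, $\langle z,f\rangle$ and $\|f^\circ(z,\gamma)-f^\circ(z',\gamma)\|_N^2$ are independent and uniformly sub-exponential. By Bernstein's inequality, these averages are within $C(\epsilon_N+N^{-1/2})$ of their means, except with probability $e^{-N\epsilon_N^2}$. Fixed deviations have exponentially small probability. This proves the claims about Definitions 2 and 3.

For exact arithmetic, suppose that each output entry varies by at most a constant on every cell. Suppose also that, for some $a>0$ and all sufficiently small $\delta$, it varies by at most $\delta^a$ on the cell of $(x^0+z,\gamma)$, except with probability $\delta^a$. Hard thresholding has this property.

Take $\ell_N=N^{2/3}$. If more than $\sqrt N$ entries are exceptional, some group contains $c\sqrt N$ of them. This has probability at most $C(N\delta^a)^{c\sqrt N}\le e^{-N}$. Otherwise the squared diameter of the image is at most $C\sqrt N+N\delta^{2a}\le\ell_N$. This is Definition 1.

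## B Preliminary Results

For a subspace $E$ of bounded dimension, let $\mathbb S(E)=\{\theta\perp E:\|\theta\|_N=1\}$. We use three standard facts, whose error bounds follow from tail estimates and the Borel–Cantelli lemma.

- If, given $u$, a vector $\theta$ is standard Gaussian or uniform on $\mathbb S(E)$, then eventually $|\langle\theta,u\rangle|\le C\|u\|_N\sqrt{\log N/N}$.
- If $\zeta,\zeta'$ are independent standard Gaussian vectors and $M$ is a bounded deterministic diagonal matrix, then $\langle\zeta,M\zeta\rangle\approx\operatorname{tr}M/N$ and $\langle\zeta,M\zeta'\rangle\approx0$.
- If $\theta$ is uniform on $\mathbb S(E)$ given a $\sigma$-field $\mathcal H$, there is a standard Gaussian $\zeta\approx\theta$ independent of $\mathcal H$. To construct it, give $\theta$ an independent chi-distributed length and add an independent Gaussian vector in $E$.

The first lemma compares a singular law with a Gaussian law at the resolution of the grid.

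**Lemma 1.** *Fix $d$ and $\sigma_*>0$. There is $C$ such that the following holds for large $N$. Let $\dim E=d$, let $\theta$ be uniform on $\mathbb S(E)$, let $\zeta\sim\mathcal N(0,I)$, and let $\sigma,\sigma'\in[\sigma_*,1/\sigma_*]$. For every $\mu\in\mathbb R^N$ and every union of cells $B$,*
$$\mathbb P(\mu+\sigma\theta\in B)\le e^{C\ell_N}\,\mathbb P(\mu+\sigma\zeta\in B).\tag{4}$$
*If $\|\mu-\mu'\|_N+|\sigma-\sigma'|\le t\le1/C$, then*
$$\mathbb P(\mu+\sigma\zeta\in B)\le e^{CNt^2}\,\mathbb P(\mu'+\sigma'\zeta\in B)^{1/2}.\tag{5}$$

*Proof.* It suffices to prove (4) for one cell $Q$ that meets $\mu+\sigma\mathbb S(E)$. Put $n=N-d$ and $\eta=\delta/N$. Perturb $X=\mu+\sigma\theta$ by independent uniform amounts in $[0,\eta]$, along $\theta/\sqrt N$ and along each vector of a Euclidean orthonormal basis of $E$. In polar coordinates, the perturbed vector $X'$ has Lebesgue density at most
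$$\frac{\eta^{-(d+1)}}{\Omega_n(\sigma\sqrt N)^{n-1}},\qquad\text{where }\Omega_n=\frac{2\pi^{n/2}}{\Gamma(n/2)}.$$
By Stirling's formula, the denominator is at least $cN^{-1/2}(2\pi e\sigma^2)^{N/2}$. If $X\in Q$, then $X'$ lies in the concentric cube of side $\delta(1+2(d+1)/N)$, whose volume is at most $C\delta^N$. Hence
$$\mathbb P(X\in Q)\le C\sqrt N\,(N/\delta)^{d+1}\,\delta^N(2\pi e\sigma^2)^{-N/2}.$$
Every point of $Q$ is within Euclidean distance $(\sigma+\delta)\sqrt N$ of $\mu$. Since $\delta\le1/N$,
$$\mathbb P(\mu+\sigma\zeta\in Q)\ge c\,\delta^N(2\pi e\sigma^2)^{-N/2}.$$
The ratio of the two bounds is at most $e^{C\ell_N}$, which proves (4).

In (5), the likelihood ratio of the first Gaussian law to the second has second moment
$$\Big[1-\big(1-\sigma^2/\sigma'^2\big)^2\Big]^{-N/2}\exp\frac{\|\mu-\mu'\|^2}{2\sigma'^2-\sigma^2}\le e^{CNt^2}$$
under the second law. Apply the Cauchy–Schwarz inequality. ∎

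**Lemma 2.** *Let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussian vectors, with $m$ fixed. Let $\beta\in\mathbb R^m$ be a random unit vector that may depend on them. On an enlarged space there is $z\sim\mathcal N(0,I)$ with $\sum_j\beta_j\zeta_j\approx z$.*

*Proof.* Round $\beta$ to a $1/N$-net of the unit sphere with at most $(3N)^m$ points, and let $X$ be the resulting combination. Then $X\approx\sum_j\beta_j\zeta_j$, and $\mathbb P(X\in B)\le(3N)^m\mathbb P(\zeta_1\in B)$ for all $B$.

If $\mathbb P(X\in B)\ge N^{-2}$, Gaussian isoperimetry shows that the Euclidean $C\sqrt{\log N}$-neighborhood $B^+$ of $B$ has Gaussian measure at least $1-N^{-2}$. Thus $\mathbb P(X\in B)\le\mathbb P(\zeta_1\in B^+)+N^{-2}$ for every closed $B$. By Strassen's theorem [21], this inequality yields a coupling with $\mathbb P(\|X-z\|>C\sqrt{\log N})\le N^{-2}$. Apply Borel–Cantelli. ∎

## C A General Convergence Result

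The next definition describes the input to one denoising step. Throughout, $\tau$ is bounded and bounded away from zero.

**Definition 4.** A random pair $(p,\gamma)$ is *admissible* for $(\bar\gamma,\tau)$ if $p=\mu+\sigma\theta$ and, for some $\sigma$-field $\mathcal H$, the following hold.

1. The quantities $\mu,\sigma,\gamma$, a subspace $E$, a vector $\beta\in\mathbb R^m$, and independent standard Gaussian vectors $\zeta_1,\dots,\zeta_m$ are $\mathcal H$-measurable. Both $m$ and $\dim E$ are fixed.
2. Given $\mathcal H$, the vector $\theta$ is uniform on $\mathbb S(E)$.
3. Eventually $\sigma\ge\sigma_*$ for a constant $\sigma_*>0$, and
$$\mu\approx\sum_j\beta_j\zeta_j,\qquad\|\beta\|^2+\sigma^2\approx\tau,\qquad\gamma\approx\bar\gamma.\tag{6}$$

For such a pair $\langle\theta,\mu\rangle\approx0$. It follows that $\langle\theta,p\rangle\approx\sigma$ and $\|p\|_N^2\approx\tau$.

**Theorem 2.** *Let $(p,\gamma)$ be admissible, let Assumption 1 hold at $(\bar\gamma,\tau)$, and let $\mathcal E_1(\bar\gamma,\tau)$ be bounded. Write $f=f(p,\gamma)$, $f^\circ=f^\circ(p,\gamma)$ and $\bar\alpha=\mathcal A_1(\bar\gamma,\tau)$. Then:*

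*(a) Eventually the cell of $(x^0+p,\gamma)$ is regular. Moreover,*
$$\|f\|_N^2\approx\mathcal E_1(\bar\gamma,\tau),\qquad\langle p,f^\circ\rangle\approx0,\qquad\langle\zeta_j,f^\circ\rangle\approx0,\qquad\langle\theta,f^\circ\rangle\approx0.$$

*(b) Eventually the $\|\cdot\|_N$-distance from $f^\circ$ to $E$ exceeds a positive constant.*

*(c) Under the conditions on $h_N$ and $L_N$ in Theorem 1, the expressions in rules (M) and (E), evaluated at $(x^0+p,\gamma)$, are $\approx\bar\alpha$.*

## D Proof of Theorem 2

### D.1 Transfer of Rare Events

The following lemma does not involve the denoiser.

**Lemma 3.** *Let $(p,\gamma)$ be admissible. There are a small $\epsilon$, finite deterministic sets $\Theta_N$ of triples $\vartheta=(\beta',\sigma',\gamma')$ satisfying*
$$\|\beta'\|^2+\sigma'^2=\tau,\qquad\sigma'\ge\sigma_*/2,\qquad|\gamma'-\bar\gamma|\le\epsilon_N,$$
*and an $\mathcal H$-measurable choice $\hat\vartheta=(\hat\beta,\hat\sigma,\hat\gamma)\in\Theta_N$ with the following property.*

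*Put $z_\vartheta=\sum_j\beta'_j\zeta_j+\sigma'\zeta\sim\mathcal N(0,\tau I)$, where $\zeta$ is standard Gaussian and independent of $\mathcal H$. Let $B_\vartheta\subset\mathbb R^N$ be $\mathcal H$-measurable sets with $\mathbb P(z_\vartheta\in B_\vartheta)\le e^{-N\epsilon_N^2}$ for all $\vartheta$ and large $N$. Then eventually there is $p'\notin B_{\hat\vartheta}$ such that $(x^0+p',\hat\gamma)$ and $(x^0+p,\gamma)$ lie in the same cell.*

*Proof.* Let $t_N$ be a small sequence that eventually bounds the errors in (6). Let $G_N\in\mathcal H$ be the event that these bounds hold, $\sigma\ge\sigma_*$, and $\|\zeta_j\|_N\le2$ for all $j$. Then $G_N$ holds eventually.

Let $(\beta',\sigma')$ range over a $1/N$-net of the allowed part of the sphere. Let $\gamma'$ range over the multiples of $\delta$ within $t_N+\delta$ of $\bar\gamma$. Then $|\Theta_N|\le e^{C\ell_N}$. On $G_N$, take $\hat\gamma=\delta\lfloor\gamma/\delta\rfloor$, and let $(\hat\beta,\hat\sigma)$ be the net point nearest to $(\beta,\sigma)$. This gives
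$$\Big\|\mu-\sum_j\hat\beta_j\zeta_j\Big\|_N+|\sigma-\hat\sigma|\le C(t_N+1/N).$$

Let $B^-$ be the union of the cells contained, up to a null set, in $x^0+B_{\hat\vartheta}$. Apply (4) and (5) conditionally on $\mathcal H$. Jensen's inequality and a union bound over $\vartheta$ give
$$\mathbb P(G_N,\ x^0+p\in B^-)\le e^{C(\ell_N+Nt_N^2)}\Big(\sum_{\vartheta\in\Theta_N}\mathbb P(z_\vartheta\in B_\vartheta)\Big)^{1/2}.$$
For $\epsilon_N=C'(t_N+\sqrt{\ell_N/N})$ with $C'$ large, this is at most $N^{-2}$. By Borel–Cantelli, the cell of $x^0+p$ eventually contains a point outside $x^0+B_{\hat\vartheta}$. ∎

### D.2 Moments and Orthogonality

First apply Lemma 3 with $B_\vartheta$ the set of $z$ for which the cell of $(x^0+z,\gamma')$ is not regular. By Definition 1, the cell of $(x^0+p,\gamma)$ is eventually regular. Every point $p'$ supplied by Lemma 3 therefore satisfies
$$\|p-p'\|_N\le\delta,\qquad\|f(p,\gamma)-f(p',\hat\gamma)\|_N\le\sqrt{\ell_N/N}.\tag{7}$$

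Next let $B_\vartheta$ be the deviation event of Definition 2 at $\gamma'$. Lemma 3 and (7) give $\|f\|_N^2\approx\mathcal E_1(\bar\gamma,\tau)$ and $\langle p,f\rangle\approx\tau\bar\alpha$. Hence $f^\circ$ is bounded and $\langle p,f^\circ\rangle\approx0$.

For each fixed $\vartheta$, the Gaussian vector $\zeta_j-\beta'_jz_\vartheta/\tau$ is independent of $z_\vartheta$, and its entries have variance at most one. Thus
$$B_\vartheta=\big\{z:\ |\langle\zeta_j-\beta_j'z/\tau,\,f^\circ(z,\gamma')\rangle|>2\epsilon_N\|f^\circ(z,\gamma')\|_N\big\}$$
satisfies $\mathbb P(z_\vartheta\in B_\vartheta)\le2e^{-2N\epsilon_N^2}$. Lemma 3 and (7) give
$$\langle\zeta_j,f^\circ\rangle\approx(\hat\beta_j/\tau)\langle p,f^\circ\rangle\approx0.$$
Finally, $\sigma\langle\theta,f^\circ\rangle=\langle p-\mu,f^\circ\rangle\approx0$ by (6). Since $\sigma\ge\sigma_*$, this proves (a).

### D.3 Non-Degeneracy

Fix $\vartheta$. Let $\Phi(\varrho,t)$ be the probability that $\|f^\circ(z,\gamma')-f^\circ(z',\gamma')\|_N\le t$, where $z,z'$ are jointly Gaussian with law $\mathcal N(0,\tau I)$ and cross-covariance $\varrho\tau I$. We claim that
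$$\Phi(\varrho,t)^2\le\Phi(\varrho^2,2t),\qquad\Phi(\varrho,t)\le(1-\varrho^2)^{-N/2}\,\Phi(0,t)^{1/2}.\tag{8}$$
For the first bound, draw two conditionally independent copies of $z'$ given $z$. They have correlation $\varrho^2$. By Jensen's inequality, both outputs are within $t$ of $f^\circ(z,\gamma')$ with probability at least $\Phi(\varrho,t)^2$. The second bound is Cauchy–Schwarz, since the likelihood ratio relative to independent copies has second moment $(1-\varrho^2)^{-N}$.

The correlations $\varrho=1-\sigma'^2/\tau$ are bounded away from one, uniformly over $\Theta_N$. Choose a fixed $j$ such that $(1-\varrho^{2^{j+1}})^{-1/2}\le e^{\kappa/4}$ for all of them, and put $\kappa'=2^{-j}\kappa/6$. By (8) and Definition 3,
$$\Phi(\varrho,6\kappa')\le\Phi(\varrho^{2^j},\kappa)^{2^{-j}}\le\exp(-2^{-j}\kappa N/4).$$

Let $C$ eventually bound $\|f^\circ\|_N$. Take an $\mathcal H$-measurable $\kappa'$-net $b_1,\dots,b_J$ of the ball of radius $C$ in $E$, with $J$ independent of $N$. Two copies of $z_\vartheta$ that are conditionally independent given $\mathcal H$ have correlation $\varrho$. Jensen's inequality therefore gives
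$$\mathbb P\big(\|f^\circ(z_\vartheta,\gamma')-b_i\|_N\le3\kappa'\big)^2\le\Phi(\varrho,6\kappa').$$
So Lemma 3 applies to the union of these $J$ events. By (7), eventually $\|f^\circ-b_i\|_N>2\kappa'$ for every $i$. The projection of $f^\circ$ on $E$ is within $\kappa'$ of some $b_i$, so the distance from $f^\circ$ to $E$ exceeds $\kappa'$. This proves (b).

### D.4 The Onsager Coefficient

We suppress the argument $\gamma$ and work on the event $G_N$ from Lemma 3.

**Rule (M).** Write $h=h_N$. The rule returns $\langle\omega,f(p+h\omega)-f(p)\rangle/h$. Since $\omega$ is independent of the bounded vector $f(p)$, we have $\langle\omega,f(p)\rangle/h\approx0$.

After adding $\omega$ to $\mathcal H$, the pair $(p+h\omega,\gamma)$ is admissible, with $\mu+h\omega$ in place of $\mu$. By (a), its cell is eventually regular, $f(p+h\omega)$ is bounded, and $\langle\theta,f(p+h\omega)\rangle\approx\bar\alpha\sigma$. It remains to show that $Z(\sigma\theta)\approx0$, where
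$$Z(u)=\big\langle\omega/h-u/\sigma^2,\ f(\mu+h\omega+u)\big\rangle .$$

Take $u=\sigma\zeta$ with $\zeta$ an independent standard Gaussian vector, and condition on the original $\mathcal H$. Then $\omega/h-u/\sigma^2$ is independent of $h\omega+u$, and its entries have variance at most $2/h^2$. Hence
$$|Z(u)|>t\,\|f(\mu+h\omega+u)\|_N\tag{9}$$
has probability at most $2e^{-Nt^2h^2/4}$.

Choose $t=C'h^{-1}\sqrt{\ell_N/N}$ with $C'$ large, and apply (4) given $\mathcal H$ and $\omega$. The probability that (9) holds almost everywhere on the cell of $x^0+\mu+h\omega+\sigma\theta$ is at most $N^{-2}$. Eventually, then, (9) fails somewhere in that cell. Since the cell is regular, $Z$ varies on it by $O(h^{-1}\sqrt{\ell_N/N})$. Thus $Z(\sigma\theta)\approx0$.

**Rule (E).** We may assume $L=L_N\ge1$. Condition on $\mathcal H$, and let $\Pi$ be the projection on $E^\perp$. Write $\theta=\sqrt N\,u/\|u\|$ with $u$ standard Gaussian in $E^\perp$, and define
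$$G(u)=\frac{\|u\|}{\sqrt N}\,\Pi\big[f(\mu+\sigma\theta)-f(\mu)\big].$$
This map of $E^\perp$ is $3\sigma L$-Lipschitz and satisfies $\|G(u)\|\le\sigma L\|u\|$. In its divergence, the radial direction and the omitted directions in $E$ each change the trace by $O(L)$. Therefore
$$\operatorname{div}G(u)=\sigma\operatorname{div}g_1(x^0+p)+O(L),\qquad u^{\mathsf T}G(u)=\|u\|^2\langle\theta,f(p)-f(\mu)\rangle.\tag{10}$$

For $|\lambda|\le1/(6\sigma L)$, the map $u\mapsto u-\lambda G(u)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral, as in [22], gives
$$\mathbb E\Big[e^{\lambda u^{\mathsf T}G-\lambda^2\|G\|^2/2}\det(I-\lambda\nabla G)\Big]=1.$$
The power series of the logarithm gives $\log\det(I-\lambda\nabla G)\ge-\lambda\operatorname{div}G-C\lambda^2L^2N$. On the event $\|u\|^2\le2N$, the integrand is thus at least
$$\exp\big(\lambda(u^{\mathsf T}G-\operatorname{div}G)-C\lambda^2L^2N\big).$$
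Take $\lambda=\pm L^{-1}\sqrt{\log N/N}$. By Markov's inequality and Borel–Cantelli, eventually $|u^{\mathsf T}G-\operatorname{div}G|\le CL\sqrt{N\log N}$.

Eventually we also have $\|u\|^2/N=1+O(\sqrt{\log N/N})$. Since $\|f(\mu)\|_N=O(L)$, we have $\langle\theta,f(\mu)\rangle\approx0$. Now (10) and (a) give
$$\frac\sigma N\operatorname{div}g_1(x^0+p)\approx\langle\theta,f(p)\rangle\approx\bar\alpha\sigma .$$
This proves (c). ∎

## E Proof of Theorem 1

Put $\xi=U^{\mathsf T}w$, $v_k=r_{2k}-x^0$ and $u_{k+1}=V^{\mathsf T}p_{k+1}$. Then (2) gives
$$v_k=\frac{f(p_k,\gamma_{1k})-\alpha_{1k}p_k}{1-\alpha_{1k}},\qquad q_k=V^{\mathsf T}v_k,$$
$$V^{\mathsf T}(\hat x_{2k}-x^0)=D(\gamma_{2k})q_k+H(\gamma_{2k})\xi,\qquad u_{k+1}=\frac{V^{\mathsf T}(\hat x_{2k}-x^0)-\alpha_{2k}q_k}{1-\alpha_{2k}}.\tag{11}$$

### E.1 Induction Argument

We reveal $V$ one direction at a time, using the following property of Haar measure [5, Lemma 4]. Given the action of $V$ on an adaptively chosen subspace $F$, its restriction to $F^\perp$ is a uniformly random isometry onto $(VF)^\perp$.

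We construct a sequence $e_0,\theta_1,e_1,\theta_2,\dots$, orthonormal for $\langle\cdot,\cdot\rangle$, and its image $\phi_0,d_1,\phi_1,d_2,\dots$ under $V^{\mathsf T}$.

- Once $v_k$ is known, obtain $e_k$ by orthonormalizing $v_k$ against the first sequence. Reveal $\phi_k=V^{\mathsf T}e_k$, which determines $q_k$.
- Once $u_{k+1}$ is known, obtain $d_{k+1}$ by orthonormalizing $u_{k+1}$ against the second sequence. Reveal $\theta_{k+1}=Vd_{k+1}$, which determines $p_{k+1}$.

If a residual vanishes, choose any new orthonormal direction measurably. Given the history, each revealed vector is uniform on the sphere orthogonal to its predecessors. By Appendix B there are standard Gaussian vectors $\psi_k\approx\phi_k$ and $\zeta_k\approx\theta_k$, each independent of the history before its step. We add them to the history as they are constructed. The history also contains $\xi$, $p_0$ and the probes used so far. In particular, $\xi$ and all the $\psi_j,\zeta_j$ are independent.

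For $k\ge1$, let $E_k=\operatorname{span}(e_0,\dots,e_{k-1},\theta_1,\dots,\theta_{k-1})$. The induction hypothesis is:

> $(I_k)$: The pair $(p_k,\gamma_{1k})$ is admissible for $(\bar\gamma_{1k},\tau_{1k})$, with $\theta=\theta_k$, $E=E_k$ and Gaussian vectors $\zeta_1,\dots,\zeta_{k-1}$. Also, $\bar\gamma_{1k}$ stays in a compact subset of $(0,\infty)$.

### E.2 Induction Initialization

For $k=0$, take $E_0=\{0\}$, $\mu=0$, $m=0$, $\sigma=\|p_0\|_N$ and $\theta_0=p_0/\sigma$, with $\mathcal H$ generated by $\sigma$. Then $\sigma^2\approx\tau_{10}$, so $(I_0)$ holds. The vector $\theta_0$ is not part of the orthonormal sequence.

### E.3 The Induction Recursion

Assume $(I_k)$ for some $k\le K$.

**Denoising step.** Theorem 2(a) and (c) prove Theorem 1(b) for $i=1$. They also give $\gamma_{2k}\approx\bar\gamma_{2k}$ and $v_k\approx f^\circ/(1-\bar\alpha_{1k})$. By (3),
$$\|v_k\|_N^2\approx\tau_{2k},\qquad\langle\theta_j,v_k\rangle\approx0\quad(1\le j\le k).$$
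Expand $v_k$ in the first orthonormal sequence, and put $c_j=\langle e_j,v_k\rangle$. Applying $V^{\mathsf T}$ yields
$$q_k\approx\sum_{j=0}^kc_j\psi_j,\qquad\sum_{j=0}^kc_j^2\approx\tau_{2k}.\tag{12}$$
The squared distance from $v_k$ to $E_k$ is $\approx c_k^2$. By Theorem 2(b), $|c_k|$ is eventually bounded away from zero.

**Linear step.** The numbers $\bar\gamma_{2k}$ stay in a compact subset of $(0,\infty)$. On such a set, $D(\gamma)$ and $H(\gamma)$ are bounded and Lipschitz in $\gamma$, uniformly in $s$. Hence $\alpha_{2k}\approx\bar\alpha_{2k}$. Write $D=D(\bar\gamma_{2k})$, $H=H(\bar\gamma_{2k})$ and $D_0=D-\bar\alpha_{2k}I$, so that $\operatorname{tr}D_0=0$.

The entries of $D$ lie in $[0,1]$ and are a uniformly bi-Lipschitz function of $1/(1+s_n^2)$. The assumption on the spectrum therefore gives
$$c\le\operatorname{tr}D_0^2/N\le\bar\alpha_{2k}(1-\bar\alpha_{2k}).\tag{13}$$
Thus $\bar\gamma_{1,k+1}$ stays in a compact subset of $(0,\infty)$, and $\gamma_{1,k+1}\approx\bar\gamma_{1,k+1}$.

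By (11) and (12),
$$(1-\bar\alpha_{2k})u_{k+1}\approx\sum_{j=0}^kc_jD_0\psi_j+H\xi.\tag{14}$$
The finitely many quadratic forms in $\psi_0,\dots,\psi_k,\xi$ that arise here are $\approx$ their means. The $c_j$ are bounded, so their dependence on these vectors does not matter. We obtain
$$\|\hat x_{2k}-x^0\|_N^2\approx\mathcal E_2(\bar\gamma_{2k},\tau_{2k}),\qquad\|u_{k+1}\|_N^2\approx\tau_{1,k+1},\qquad\langle\phi_j,u_{k+1}\rangle\approx0\quad(j\le k).$$
This proves Theorem 1(b) for $i=2$.

**Admissibility of the next input.** Put $\beta_j=\langle d_j,u_{k+1}\rangle$ for $1\le j\le k$, and $\sigma=\langle d_{k+1},u_{k+1}\rangle\ge0$. Then $p_{k+1}=\mu+\sigma\theta_{k+1}$, where
$$\mu=\sum_{j=0}^k\langle\phi_j,u_{k+1}\rangle e_j+\sum_{j=1}^k\beta_j\theta_j\approx\sum_{j=1}^k\beta_j\zeta_j .$$
Moreover $\|\beta\|^2+\sigma^2\approx\tau_{1,k+1}$. The quantities $\mu,\sigma,\beta,\gamma_{1,k+1}$ are measurable with respect to the history just before $\theta_{k+1}$ is revealed.

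It remains to bound $\sigma$ from below. The vector $\psi_k$ is independent of $\phi_0,\dots,\phi_{k-1},d_1,\dots,d_k$, so $D_0\psi_k$ has inner product $\approx0$ with each of them. Also $\langle D_0\psi_k,\phi_k\rangle\approx\operatorname{tr}D_0/N=0$. With (14), this gives
$$\sigma\langle d_{k+1},D_0\psi_k\rangle\approx\langle u_{k+1},D_0\psi_k\rangle\approx\frac{c_k\operatorname{tr}D_0^2}{N(1-\bar\alpha_{2k})}.$$
By (13) and the lower bound on $|c_k|$, the right side is eventually bounded away from zero. Since $D_0\psi_k$ is bounded, $\sigma$ is bounded away from zero too. This proves $(I_{k+1})$.

Part (a) now follows from Lemma 2, applied after normalization to (12) and to $p_{k+1}\approx\sum_j\beta_j\zeta_j+\sigma\zeta_{k+1}$. The vector $p_0$ is already Gaussian. Part (c) follows from $(I_k)$ and Lemma 3 with $B_\vartheta=B_N-x^0$, because $B_N$ is a union of cells. ∎

## F Proof of Proposition 1

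Let $N$ be even, let half of the $s_n$ equal one and the rest zero, and take $x^0=0$ and $\gamma_w=\gamma_{10}=\tau_{10}=1$. This is the zero-padded form of an $N/2\times N$ matrix with orthonormal rows. The linear step reduces to
$$r_{1,k+1}=(I-2A^{\mathsf T}A)r_{2k}+2A^{\mathsf T}w,\qquad\gamma_{1,k+1}^{-1}=\gamma_{2k}^{-1}+2,\tag{15}$$
where $I-2A^{\mathsf T}A$ is orthogonal.

**Parts (i) and (ii).** Take $w=0$, $K=1$ and rule (P). Let $\varepsilon=\varepsilon_N\to0$. Write $u=\|r\|_N^2$, let $\bar u$ be $u$ clipped to $[1/2,2]$, and let $|r|$ be the entrywise absolute value. Define
$$\chi(u)=\Big(1-\frac2\varepsilon\big||u-1|-\varepsilon\big|\Big)_+,\qquad T(r)=(1+2\chi(u))\sqrt{\frac{1+\varepsilon\varsigma(r)}{\bar u}}\;|r|,\qquad g_1(r)=\frac{r+T(r)}2 .$$

- For (i), take $\varsigma\equiv1$ and $\varepsilon=e^{-aN}$. The Lipschitz constant is $O(1/\varepsilon)$. Under $\mathcal N(0,\tau I)$ with $\tau$ near one, $\chi\ne0$ has probability $O(\sqrt N\varepsilon)$.
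- For (ii), take $\varsigma(r)=\operatorname{sgn}(r_1)\operatorname{sgn}(r_2)$ with $\operatorname{sgn}0=1$, and choose $\varepsilon$ so that $N\varepsilon^2/(m_N+\log N)\to\infty$. All cells of side $1/N$ are regular. For $\tau=1+o(\varepsilon)$, the event $\chi\ne0$ has probability at most $2e^{-cN\varepsilon^2}$.

In both cases $T$ is even almost everywhere. Hence $\bar\alpha_{1k}=1/2$, $r_{2k}=T(r_{1k})$, and $\tau_{11}=\mathbb E\|T(r_{10})\|_N^2\to1$. In case (ii), $\tau_{11}=1+o(\varepsilon)$, because $\varsigma(r_{10})$ is a fair sign independent of $\|r_{10}\|$.

The averages $\|z\|_N^2$, $\langle z,|z|\rangle$ and $\langle|z|,|z'|\rangle$ concentrate exponentially at $\tau$, $0$ and $2\tau/\pi$. With the bounds on $\mathbb P(\chi\ne0)$, this gives the required concentration at $k=0,1$, with $\mathcal E_1\to1/2$. It also gives Definition 3, since $T(z)$ is a multiple of $|z|$ with coefficient bounded below, and $|z|$ and $|z'|$ form an angle bounded away from zero.

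However, (15) shows that eventually $\|r_{11}\|_N^2=\|T(r_{10})\|_N^2=1\pm\varepsilon$ exactly. Thus $\chi=1$ at $r_{11}$, and $\|T(r_{11})\|_N\to3$. By the triangle inequality, $\liminf\|\hat x_{11}\|_N^2\ge1$, whereas SE predicts $1/2$.

**Part (iii).** Take $\gamma_{w0}=1$, $K=3$ and rule (E). Let $\Lambda(t)$ be the distance from $t$ to the nearest integer, and define
$$g_{1n}(r,\gamma)=r_n/2+\varepsilon\,b_n(\gamma)\Lambda(r_n/\varepsilon).$$
The Lipschitz functions $b_n$, with $|b_n|\le1/4$, are specified below and do not depend on $\varepsilon$. We then choose $\varepsilon\le1/N$ so that $\varepsilon\max_n\operatorname{Lip}(b_n)\le1$. The denoiser is uniformly Lipschitz, and each entry differs from $r_n/2$ by at most $\varepsilon$.

Under centered Gaussian noise, the values $\Lambda'(z_n/\varepsilon)$ are independent fair signs. The normalized divergence therefore tends to $1/2$ almost surely. All hypotheses of [1] hold, with $\bar\alpha_{1k}=1/2$ and $\bar\gamma_{1k}^{-1}=2k+1$.

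Set $b_n(\gamma)=0$ when $1/\gamma$ is within $1/2$ of $1$ or $5$, and $b_n(\gamma)=4^{-n}$ when it is within $1/2$ of $3$. For large $N$, the iteration runs as follows.

1. At $k=0$ we get $r_{20}=0$. Hence $r_{11}=2A^{\mathsf T}w$ and $\gamma_{11}^{-1}=3$.
2. At $k=1$, put $\varsigma_n=\Lambda'((r_{11})_n/\varepsilon)\in\{\pm1\}$, which is defined almost surely. Then $\alpha_{11}=\frac12+\frac1N\sum_n4^{-n}\varsigma_n$.
3. At $k=2$ we have $\gamma_{12}^{-1}=5+O(1/N)$, so $r_{22}=0$. Hence $r_{13}=r_{11}$ and $\gamma_{13}^{-1}=4+3\alpha_{11}/(1-\alpha_{11})$.

The $2^N$ sign vectors $\varsigma$ give distinct values of $\gamma_{13}$ near $1/7$. At the value corresponding to $\varsigma$, set $b_n=\varsigma_n/4$. Extend $b_n$ by linear interpolation between the specified values, and by constants outside them. Then, almost surely,
$$\alpha_{13}=\frac12+\frac1{4N}\sum_n\varsigma_n^2=\frac34,$$
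while $\bar\alpha_{13}=1/2$. ∎
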